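\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\mP}{\mathbb P}
\newcommand{\mE}{\mathbb E}
\newcommand{\bU}{\mathbf U}
\newcommand{\bu}{\mathbf u}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bH}{\mathbf H}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bR}{\mathbf R}
\newcommand{\U}{\mathcal U}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\tg}{\theta_G}
\newcommand{\tv}{\theta_V}

\title{Coarse-to-fine Multiple Testing\\ with an Unknown Number of Active Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lahouel, Geman and Younes bound the familywise error rate (FWER) of a two-level test of hypotheses grouped into ``cells.'' Their bound involves the number $J$ of active cells and, with $K$ resamples and $|V|$ hypotheses, a term $|V|/(K+1)$. We remove both, assuming that the data attached to each true null hypothesis can be resampled reversibly, as they can in those authors' regression model. Our procedure has FWER at most $\alpha$ for arbitrary scores and can make discoveries as soon as $K\ge1/\alpha$. When scores and resampling are local to the cells and inactive cells are conditionally independent, it retains each true discovery made at level $(1-2\delta)\alpha$ with $J$ known, except with probability $e^{-\delta^2J/2}+e^{-\delta^2\alpha K/2}$. The exponent $\delta^2J$ has the best possible order among procedures that control the expected number of false discoveries. In Gaussian regression with independent covariates, cells of fixed size and weak effects, the procedure attains the sharp minimax detection boundary. We also show that the original non-parametric assumptions alone do not permit such adaptation to $J$.
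\end{abstract}

\section{Introduction}

Let $(H_0(v),v\in V)$ be a large finite family of null hypotheses about the distribution of a data set $\bU$. The ``active set'' $A$ consists of the indices whose null hypothesis is false, and we put $V_0=V\setminus A$. A testing procedure returns a set $\hat A$ of discoveries, which should contain much of $A$ and should rarely meet $V_0$.

\medskip
\noindent{\bf FWER:} Errors are measured by
\[
\FWER(\hat A)=\mP(\hat A\cap V_0\neq\emptyset)\le\mE|\hat A\cap V_0|,
\]
which must stay below a level $\alpha\in(0,1)$ whatever $A$ is. Bonferroni's method achieves this by testing each hypothesis at level $\alpha/|V|$.

\medskip
\noindent{\bf Coarse-to-fine Testing:} Lahouel, Geman and Younes \cite{LGY} gain power when $V$ is partitioned into cells $g\in G$, of size at most $\nu$, and $A$ meets at most $J\ll|G|$ of them. An index is discovered if its cell passes a coarse test and the index itself passes a fine test. They prove
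\begin{equation}\label{eq:Phi}
\FWER\le\Phi:=|V|\,p_{00}+\nu J\,p_0,
\end{equation}
where $p_0$ bounds the probability of discovering an inactive index, and $p_{00}$ bounds it when the whole cell is inactive. Their main non-parametric results (Theorems 4.1 and 4.2 there) bound $p_0$ and $p_{00}$ for permutation tests.

This approach has three limitations. First, $J$ must be supplied. The estimate of $J$ in \cite[Section 5]{LGY} is asymptotic, assumes that every active cell has a p-value below a fixed $t_0<1$, and carries a margin of order $\sqrt{|G|}$. Second, with $K$ random permutations the bound relies on a continuous approximation and exceeds $|V|/(K+1)$. A million hypotheses at level $0.05$ thus call for about twenty million permutations. Third, an efficient treatment of overlapping cells is left open.

\medskip
\noindent{\bf Main Results:} We assume that each index has a resampling operation which is reversible when the index is inactive (Assumption R below). Permuting one covariate in a model with independent covariates is an example. To test $v$, we first resample the data at $v$. From the resulting data set we resample every index $K$ times, putting the observed data in place of one of the copies for $v$. We discover $v$ if its observed score is among the best $\alpha K$ of the $|V|K$ scores. We call this {\em exchange resampling} and prove the following.
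\begin{enumerate}
\item Under R alone, $\mE|\hat A\cap V_0|\le\alpha$ for all scores, all $K$ and all active sets (Theorem \ref{th:valid}). Neither $J$ nor an estimate of it is used.
\item For local scores and resampling, and conditionally independent inactive cells, the procedure nearly matches the test calibrated by \eqref{eq:Phi} with $J$ known. If $\Phi\le(1-2\delta)\alpha$, a true discovery of that test is lost with probability at most $e^{-\delta^2J/2}+e^{-\delta^2\alpha K/2}$ (Theorem \ref{th:power}). Cells may overlap if the inactive variables are conditionally independent. Among procedures with $\mE|\hat A\cap V_0|\le\alpha$, the order of the first exponent cannot be improved (Proposition \ref{prop:price}).
\item Consider the regression model of \cite{LGY} with standardized covariates, fixed $\nu$, at most $|G|^\beta$ active cells, at least $k$ active indices in each (where $k<\nu$), and $n\gg|G|^\beta\log|G|$ observations. The minimax detectable effect size is $2\max(\beta,1/k)\log|G|/n$, and the procedure attains it without knowing $\beta$ or $k$ (Theorem \ref{th:boundary}).
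\end{enumerate}
Assumption R is not implied by the non-parametric assumptions of \cite{LGY}. Under those assumptions alone, we remove the approximation and the error terms from the finite-$K$ bound (Proposition \ref{prop:exact}), and we prove that no procedure can remove the margin $\sqrt{|G|}$ (Theorem \ref{th:impossible}). Some additional assumption is therefore needed.

\medskip
\noindent{\bf Applications and Related Work:} The motivating application in \cite{LGY} is to genome-wide association studies, where indices are variants and cells are genes or overlapping pathways.

Several methods use structure to improve on Bonferroni's. Hierarchical testing \cite{Mein} gains power mainly for clusters. Heller, Meir and Chatterjee \cite{HMC} control errors within a cell, conditionally on its selection. Cross-weighting \cite{IH} learns weights from other folds of hypotheses, and interactive unmasking \cite{DRW} exploits clustering through masked versions of independent null p-values. The two-stage procedures of Yu and Guo \cite{YG} require p-values that are valid conditionally on all the screening statistics. In Theorem \ref{th:valid}, every score may use all the data, including the data being tested.

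Our construction combines two known ideas. The first is to pool resampled scores across hypotheses. Barber and Samworth \cite[Propositions 10 and 11]{BS} justify pooling for independent data sets, each scored separately; see also \cite{LBSR}. Coarse-to-fine scores are not of this kind, because they depend on neighboring indices that may be active, and plain pooling can fail for scores that share data (Remark \ref{rem:hub}). The second idea is the hub-and-spoke sampling of Besag and Clifford \cite{BC}, designed for a single null hypothesis. Our observation is that a separate hub for each hypothesis makes pooling valid for arbitrary scores, whichever hypotheses are false.

Data-dependent error budgets also appear in conditional calibration for the false discovery rate \cite{FL,LFL}, and the hub can be viewed as a one-draw substitute for the conditional expectations used there. Resampling one covariate at a time is the conditional randomization test \cite{CFJL}. Li and Cand\`es \cite{LC} run that test with few resamples and obtain approximate control of the false discovery rate. Rate-optimal exact support recovery for clustered signals is studied in \cite{LLZY}.

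\medskip
\noindent{\bf Organization of the Paper:} Section \ref{sec:frame} defines the procedure and proves the two main theorems. Section \ref{sec:model} treats the regression model and Section \ref{sec:np} treats permutation tests. Section \ref{sec:J} gives lower bounds on the cost of not knowing $J$. We close with a short discussion.

\section{Coarse-to-fine framework}\label{sec:frame}

\subsection{Notation and assumptions}

The data $\bU$ take values in a standard Borel space $\U$. The cells $g\in G$ are subsets that cover $V$. In this section they may overlap; afterwards they form a partition. Let $g(v)$ be the union of the cells containing $v$, and let $\nu=\max_v|g(v)|$. A cell is active if it meets $A$, and $J\ge1$ is any upper bound on the number of active cells. Put
\[
V_{00}=\{v:g(v)\cap A=\emptyset\}.
\]
Its complement is the union of the active cells, so $|V\setminus V_{00}|\le\nu J$.

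Each index has a measurable score $W_v:\U\to(-\infty,+\infty]$, small values being evidence against $H_0(v)$. For real $t$, let
\[
A_t=\{v:W_v(\bU)\le t\}.
\]
The two-level test built from statistics $T_g$ and $T_v$ is the set $A_t$ for
\begin{equation}\label{eq:W}
W_v=\begin{cases}T_v&\text{if }T_g\le\tg\text{ for some cell }g\ni v,\\ +\infty&\text{otherwise.}\end{cases}
\end{equation}

Each index also has a Markov kernel $Q_v$ on $\U$ from which we can sample. We call $v$ {\em reversible} if $(\bU,\bU')$ and $(\bU',\bU)$ have the same law when $\bU'$ is drawn from $Q_v(\bU,\cdot)$. Our assumption is:
\begin{itemize}
\item[R.] Every $v\in V_0$ is reversible.
\end{itemize}
An index is reversible if its kernel applies a uniform element $\xi$ of a compact group that preserves the law of $\bU$. Indeed, $\bU'$ then has the law of $\bU$ and is independent of $\xi$, and $\xi^{-1}$ is uniform.

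For examples, let $\bU=(\bY,(\bX_v)_{v\in V})$ consist of $n$ i.i.d.\ observations of $(Y,(X_v)_{v\in V})$, where the law of $Y$ given all covariates depends only on $(X_v)_{v\in A}$. Then R holds in each of the following cases.
\begin{itemize}
\item[(a)] The $X_v$ are independent with unknown laws, and $Q_v$ permutes the entries of $\bX_v$ at random. This includes the regression model of \cite{LGY}, without normality, linearity or a known variance.
\item[(b)] The covariates have a known joint law, with any dependence, and $Q_v$ redraws $\bX_v$ given the other covariates \cite{CFJL}. For $v\in V_0$, the old and new columns are i.i.d.\ given the rest of the data.
\item[(c)] The cells form a partition and are independent Gaussian vectors with unknown means and covariances. The kernel $Q_v$ applies to $\bX_v$ a uniform orthogonal map fixing $\mathbf 1_n$ and the other columns of its cell. For $v\in V_0$, the law of $\bX_v$ given the rest of the data is an isotropic Gaussian centered in the span of the fixed vectors, so it is preserved.
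\end{itemize}

We will use an elementary fact about ranks.

\begin{lemma}\label{lem:rank}
Let $x_1,\dots,x_N$ belong to a totally ordered set and let $a\ge0$. At most $a$ indices $i$ satisfy $|\{j:x_j\le x_i\}|\le a$.
\end{lemma}
\begin{proof}
If there are such indices, take one with the largest $x_i$. All of them lie in $\{j:x_j\le x_i\}$.
\end{proof}

\subsection{Exchange resampling}

Fix an integer $K\ge1$ and let $r=\lfloor\alpha K\rfloor$. An {\em array with hub} $\mathbf h\in\U$ is a family $\bZ=(\bZ_{w,j})_{w\in V,\,1\le j\le K}$ of independent data sets with $\bZ_{w,j}\sim Q_w(\mathbf h,\cdot)$. A {\em selection rule} is a measurable map $\Sigma$ that assigns to each hub and array a set of at most $r$ positions $(w,j)$. The same rule is used for all indices, and $v$ is tested as follows.
\begin{enumerate}
\item Draw $\bH\sim Q_v(\bU,\cdot)$ and, independently, $\kappa$ uniform on $\{1,\dots,K\}$.
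\item Draw an array $\bZ$ with hub $\bH$, and replace its entry $\bZ_{v,\kappa}$ by $\bU$.
\item Put $v$ in $\hat A$ if $(v,\kappa)\in\Sigma(\bH,\bZ)$.
\end{enumerate}
The draws made for different indices $v$ may be coupled in any way.

Our main example is the {\em rank rule}. It gives position $(w,j)$ the score $W_w(\bZ_{w,j})$, and selects it if this score is finite and at most $r$ positions have a score smaller than or equal to it. By Lemma \ref{lem:rank} this is a selection rule. Writing $\bZ^v$ for the array used to test $v$, it yields
\begin{equation}\label{eq:Ahat}
\hat A=\Big\{v:\ W_v(\bU)<\infty\ \text{ and }\ \frac1K\sum_{w\in V}\sum_{j=1}^K\mathbf 1_{W_w(\bZ^v_{w,j})\le W_v(\bU)}\le\alpha\Big\}.
\end{equation}

\begin{theorem}\label{th:valid}
For every $K$, every selection rule and every set $V_*$ of reversible indices,
\[
\mE|\hat A\cap V_*|\le r/K.
\]
In particular, under R, $\FWER(\hat A)\le\mE|\hat A\cap V_0|\le\alpha$.
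\end{theorem}

Nothing is assumed about the scores, the cells or the active indices. The rule may even choose $\tg$, or the cells themselves, by inspecting the hub and the array.

\begin{proof}
Let $\bZ^\circ$ be an array with hub $\bU$. Fix $v\in V_*$ and condition on $\kappa=j$. By reversibility,
\[
(\bH,\bZ_{v,j})=(\bH,\bU)\overset{d}{=}(\bU,\bZ^\circ_{v,j}).
\]
On both sides, given this pair, the remaining entries of the array are independent and are drawn from the hub by the same kernels. Hence $(\bH,\bZ)$ has the law of $(\bU,\bZ^\circ)$, which depends neither on $v$ nor on $j$. Consequently
\[
\mP(v\in\hat A)=\frac1K\sum_{j=1}^K\mP\big((v,j)\in\Sigma(\bU,\bZ^\circ)\big).
\]
Summing over $v\in V_*$ gives $\mE|\hat A\cap V_*|\le\mE|\Sigma(\bU,\bZ^\circ)|/K\le r/K$.
\end{proof}

\begin{remark}\label{rem:hub}
Step 1 cannot be replaced by $\bH=\bU$. Let all indices be inactive, let the data be i.i.d.\ Bernoulli variables $X_v$ of mean $1/|V|$, and let $Q_v$ redraw $X_v$. Put $W_v=0$ if $X_v$ is the only nonzero variable, and $W_v=\infty$ otherwise. Fix $K\ge1/\alpha$ and let $|V|\to\infty$. With probability tending to $1/e$, some $v$ has $W_v(\bU)=0$. With hub $\bU$, every position $(w,j)$ with $w\ne v$ then has infinite score, and so do the $K-1$ fresh copies for $v$, with probability tending to one. The FWER would tend to $1/e$, whatever $\alpha$ is.
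\end{remark}

\subsection{Comparison with a known number of active cells}

From now on $\alpha K$ is a positive integer, so $r=\alpha K$. Let $\bU=(\bY,(\bX_v)_{v\in V})$ and write $\bX_g=(\bX_v)_{v\in g}$. Fix a threshold $t$, which the procedure does not know, and set
\[
c_v(\bu)=Q_v(\bu,\{W_v\le t\}).
\]
The following conditions concern power only.
\begin{itemize}
\item[B1.] The kernel $Q_v$ changes only $\bX_v$. Both $W_v$ and the law of the new column depend on the data only through $(\bY,\bX_{g(v)})$.
\item[B2.] For constants $p_0,p_{00}>0$, we have $c_v(\bu)\le p_0$ for all $v$ and $\bu$, and $\mP(W_v(\bU)\le t\mid\bY)\le p_{00}$ for $v\in V_{00}$.
\item[B3.] Either $G$ is a partition and the blocks $\bX_g$ of inactive cells are independent given $\bY$, or the columns $\bX_v$, $v\in V_0$, are independent given $\bY$.
\end{itemize}
Under R and B2, the union bound shows that $A_t$ satisfies \eqref{eq:Phi}. One must know $J$ to use that bound. The next theorem compares $\hat A$ with $A_t$.

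\begin{theorem}\label{th:power}
Assume R, B1 and B2. Let $\hat A$ be given by \eqref{eq:Ahat} and let $\Phi=|V|p_{00}+\nu Jp_0$. For every $v\in A$,
\begin{equation}\label{eq:markov}
\mP(v\in A_t\setminus\hat A)\le\Phi/\alpha.
\end{equation}
If also B3 holds and $\Phi\le(1-2\delta)\alpha$ with $0<\delta<1/2$, then
\begin{align}
\mP(v\in A_t\setminus\hat A)&\le e^{-\delta^2J/2}+e^{-\delta^2\alpha K/2}\qquad(v\in A),\label{eq:one}\\
\mP(A_t\cap A\not\subset\hat A)&\le e^{-\delta^2J/2}+|A|\,e^{-\delta^2\alpha K/2}.\label{eq:all}
\end{align}
\end{theorem}

Thus $K$ of order $1/(\alpha\delta^2)$ suffices for each index, however large $V$ is. The bounds are the same for overlapping cells as for a partition with the same $\nu$ and $\Phi$. The proof uses Chernoff's bound in the following form.

\begin{lemma}\label{lem:chernoff}
Let $b,x>0$ and $0<d<1$. Suppose that $\mE e^{\lambda L}\le\exp(\mu(e^{\lambda b}-1)/b)$ for all $\lambda\ge0$, with $\mu\le(1-d)x$. Then $\mP(L\ge x)\le\exp(-d^2x/(2b))$.
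\end{lemma}
\begin{proof}
Apply Markov's inequality to $e^{\lambda L}$ with $e^{\lambda b}=1/(1-d)$. The resulting exponent is at most $(x/b)(d+\log(1-d))\le-d^2x/(2b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:power}]
Fix $v\in A$. Let $N_v$ count the positions of $\bZ^v$, other than $(v,\kappa)$, whose score is at most $t$. If $v\in A_t$ and $N_v\le r-1$, then $v\in\hat A$. It therefore suffices to bound $\mP(N_v\ge r)$.

Given $(\bU,\bH,\kappa)$, the variable $N_v$ is a sum of independent Bernoulli variables with total mean at most $K\sum_wc_w(\bH)$. By B1, $\bH$ and $\bU$ differ only in column $v$, and $c_w$ depends only on $(\bY,\bX_{g(w)})$. For $w\in V_{00}$ we have $v\notin g(w)$, so $c_w(\bH)=c_w(\bU)$. Bounding the other terms by $p_0$,
\begin{equation}\label{eq:L}
\sum_{w\in V}c_w(\bH)\le L:=\nu Jp_0+S,\qquad S=\sum_{w\in V_{00}}c_w(\bU).
\end{equation}
For $w\in V_{00}$, the kernel $Q_w$ preserves the law of $\bU$ and leaves $\bY$ unchanged. Hence
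\[
\mE(c_w(\bU)\mid\bY)=\mP(W_w(\bU)\le t\mid\bY)\le p_{00}.
\]
So $\mE N_v\le K\Phi$, and Markov's inequality gives \eqref{eq:markov}.

Now assume B3 and put $b=\nu p_0$. We claim that, for $\lambda\ge0$,
\begin{equation}\label{eq:mgf}
\mE(e^{\lambda S}\mid\bY)\le\exp\big(|V|p_{00}(e^{\lambda b}-1)/b\big).
\end{equation}
By convexity, any random variable $C\in[0,b]$ satisfies
\begin{equation}\label{eq:convex}
\mE(e^{\lambda C}\mid\bY)\le\exp\big(\mE(C\mid\bY)(e^{\lambda b}-1)/b\big).
\end{equation}
In the first case of B3, apply \eqref{eq:convex} to $C=\sum_{w\in g}c_w(\bU)$ for each inactive cell $g$, and multiply.

In the second case we use Finner's inequality \cite{Finner}: if nonnegative functions $f_w$ depend on independent variables, and each variable enters at most $\nu$ of them, then $\mE\prod_wf_w\le\prod_w(\mE f_w^\nu)^{1/\nu}$. Apply it conditionally on $\bY$ to $f_w=e^{\lambda c_w(\bU)}$, $w\in V_{00}$. These functions involve only inactive columns. Column $w'$ enters $f_w$ only if $w'\in g(w)$, which is equivalent to $w\in g(w')$, so it enters at most $\nu$ of them. Then \eqref{eq:convex} with $C=\nu c_w(\bU)$ gives \eqref{eq:mgf}.

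Since $\lambda\le(e^{\lambda b}-1)/b$, inequality \eqref{eq:mgf} implies $\mE e^{\lambda L}\le\exp(\Phi(e^{\lambda b}-1)/b)$. Use Lemma \ref{lem:chernoff} with $x=(1-\delta)\alpha$ and $d=\delta/(1-\delta)$. Because $Jb\le\Phi\le\alpha$,
\[
\mP\big(L\ge(1-\delta)\alpha\big)\le e^{-\delta^2\alpha/(2b)}\le e^{-\delta^2J/2}.
\]
This event depends only on $\bU$ and is the same for all $v\in A$. Outside it, \eqref{eq:L} shows that $N_v$ has conditional mean at most $(1-\delta)r$. Lemma \ref{lem:chernoff} with $b=1$, $x=r$ and $d=\delta$ then bounds the conditional probability of $\{N_v\ge r\}$ by $e^{-\delta^2r/2}$. This proves \eqref{eq:one}, and a union bound over $v\in A$ proves \eqref{eq:all}.
\end{proof}

\begin{remark}[Computation]
For general scores, each tested index needs its own array of $|V|K$ scores. Under B1, the scores at positions $(w,j)$ with $w\notin g(v)$ have the same law for the hubs $\bH$ and $\bU$. They can be drawn once, from $\bU$, and shared. The whole procedure then needs at most $K(|V|+\nu D)$ resampled scores, where $D$ is the number of indices with $W_v(\bU)<\infty$. The bound of \cite{LGY} requires about $|V|^2/\alpha$.
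\end{remark}

\section{Model-based derivation}\label{sec:model}

\subsection{Regression model}

We observe $n$ independent copies of $(Y,(X_v)_{v\in V})$, where the $X_v$ are independent standard Gaussian variables and
\[
Y=a_0+\sum_{v\in A}a_vX_v+\zeta.
\]
The noise $\zeta$ is centered Gaussian and independent of the covariates. Its variance and the coefficients are unknown. With $\sigma_Y^2$ the variance of $Y$, the effect size of $v$ is $a_v^2/\sigma_Y^2$.

There are $m$ disjoint cells of size $\nu$. Fix integers $1\le k<\nu$ and numbers $\beta\in[0,1)$ and $\gamma>0$. Let $m\to\infty$ with
\[
J=\lfloor m^\beta\rfloor,\qquad\frac{n}{J\log m}\to\infty,\qquad\eta=\frac{2\gamma\log m}{n}.
\]
Let $\mathcal C$ be the class of models with at most $J$ active cells, at least $k$ active indices in each active cell, and all nonzero effect sizes at least $\eta$. The worst-case power of a procedure is
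\[
\pi(\hat A)=\inf\{\mP(v\in\hat A):\ \mP\in\mathcal C,\ v\text{ active under }\mP\}.
\]

\subsection{Scores}

Let $\bar\bY$ be the constant vector whose entries equal the sample mean of $\bY$, and let $F_d$ be the c.d.f.\ of $\chi^2(d)$. Define
\[
z_v=\frac{\langle\bX_v,\bY-\bar\bY\rangle}{\|\bY-\bar\bY\|},\qquad T_v=1-F_1(z_v^2),\qquad T_g=1-F_\nu\Big(\sum_{v\in g}z_v^2\Big).
\]
We use the scores \eqref{eq:W} with $\tg=1/(m\log m)$, and let $Q_v$ redraw $\bX_v$ from $\mathcal N(0,I_n)$. Then R and B1 hold. Given $\bY$, the $z_v$ of inactive or redrawn columns are independent standard Gaussian variables. So B2 holds for every $t\in(0,1)$, with $p_0=t$ and $p_{00}=\tg$.

\subsection{Optimal detection boundary}

\begin{theorem}\label{th:boundary}
Consider the setting above and let $\gamma^*=\max(\beta,1/k)$.
\begin{itemize}
\item[(i)] The procedure \eqref{eq:Ahat}, with $\alpha K$ any fixed positive integer, has FWER at most $\alpha$ for all coefficients. If $\gamma>\gamma^*$, then $\pi(\hat A)\to1$.
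\item[(ii)] If $\gamma<\gamma^*$, every sequence of procedures with FWER at most $\alpha$ on $\mathcal C$ has $\limsup\pi\le\alpha$.
\end{itemize}
\end{theorem}

The procedure in (i) uses none of $\beta$, $k$ and $\gamma$, while those in (ii) may use all three. For comparison, the Bonferroni threshold on $T_v$ needs $\gamma\ge1$. A fine threshold of order $m^{-1/2}$, which is what a margin of order $\sqrt m$ on $J$ imposes, needs $\gamma\ge1/2$. For $\beta\le1/k$ and $k>2$, the required sample size is therefore divided by $k$ and by $k/2$, respectively.

\begin{proof}
(i) Validity follows from Theorem \ref{th:valid}. Take $t=1/(J\log m)$, so that $\Phi=2\nu/\log m\to0$. By \eqref{eq:markov}, it suffices to show that $\mP(v\in A_t)\to1$ uniformly over $\mathcal C$ and $v\in A$.

Given $\bY$, the variable $z_v$ is Gaussian with mean $a_v\|\bY-\bar\bY\|/\sigma_Y^2$ and variance at most one. Moreover $\|\bY-\bar\bY\|^2/\sigma_Y^2\sim\chi^2(n-1)$. Uniformly over $\mathcal C$ and $v\in A$, we therefore have
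\[
z_v^2\ge(2\gamma-o_P(1))\log m,\qquad\sum_{w\in g(v)}z_w^2\ge(2k\gamma-o_P(1))\log m.
\]
For fixed $d$, $F_d^{-1}(1-x)\sim2\log(1/x)$ as $x\to0$. The conditions $T_v\le t$ and $T_{g(v)}\le\tg$ thus require these two quantities to exceed $(2\beta+o(1))\log m$ and $(2+o(1))\log m$, respectively. Both hold with probability tending to one, since $\gamma>\beta$ and $k\gamma>1$.

(ii) We use the classical truncated second moment method \cite{IS}. Choose a set $A_0$ and disjoint sets $B_1,\dots,B_M\subset V\setminus A_0$, of common size $\ell$, as follows.
\begin{itemize}
\item If $\gamma<1/k$, let $A_0=\emptyset$ and let $B_i$ consist of $k$ indices of the $i$th cell. Then $M=m$ and $\ell=k$.
\item Otherwise $\gamma<\beta$. Let $A_0$ consist of $k$ indices in each of $J$ cells, and let $B_i$ be one further index of the $i$th of these cells. Then $M=J$ and $\ell=1$.
\end{itemize}
In both cases there is $c>\ell\gamma$ such that $\Lambda=m^c$ satisfies $\Lambda/M\to0$.

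Let $\mP_0$ and $\mP_i$ be the models with active sets $A_0$ and $A_0\cup B_i$. In each, take $a_0=0$, all nonzero coefficients equal to $\sqrt\eta$, and the noise variance that makes $\sigma_Y^2=1$. Since $J\eta\to0$, these models exist and belong to $\mathcal C$ for large $m$. Under all of them, $\bR=\bY-\sqrt\eta\sum_{v\in A_0}\bX_v$ has law $\mathcal N(0,\tau^2I_n)$, where $\tau^2=1-|A_0|\eta\to1$. The likelihood ratio $L_i=d\mP_i/d\mP_0$ is a function of $(\bR,\bX_{B_i})$. So under $\mP_0$, given $\bR$, the $L_i$ are independent with mean one.

Put $\varrho=\ell\eta/\tau^2$. Under $\mP_i$, each observation contributes
\[
-\tfrac12\log(1-\varrho)+\tfrac12(R^2/\tau^2-\tilde\zeta^2)
\]
to $\log L_i$, where $\tilde\zeta$ is the standardized noise. The variables $R/\tau$ and $\tilde\zeta$ are standard Gaussian with squared correlation $1-\varrho$, so the second term has mean zero and variance $\varrho$. Hence $\log L_i=(\ell\gamma+o_P(1))\log m$, and $\mP_i(L_i>\Lambda)\to0$. This probability does not depend on $i$.

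Let $\bar L=M^{-1}\sum_iL_i\mathbf 1_{L_i\le\Lambda}$. Under $\mP_0$, given $\bR$, it has mean at most one and variance at most $\Lambda/M$. The event $E=\{\hat A\not\subset A_0\}$ has $\mP_0(E)\le\alpha$, and it occurs whenever an index of some $B_i$ is discovered. Therefore
\[
\pi(\hat A)\le\frac1M\sum_{i=1}^M\mP_i(E)\le\mE_0(\mathbf 1_E\bar L)+o(1)\le\alpha+\sqrt{\Lambda/M}+o(1).\qedhere
\]
\end{proof}

\section{Non-parametric coarse-to-fine testing}\label{sec:np}

\subsection{Notation}\label{sec:npnot}

We recall the setting of \cite[Section 4]{LGY}. A finite group $\mathfrak S$ acts on $\U$ by $(\xi,\bu)\mapsto\xi\odot\bu$, for instance by permuting $\bY$. Raw scores $\rho_g$ and $\rho_v$ are given, large values being significant. The invariance assumptions are the following.
\begin{itemize}
\item[I1.] For $v\in V_{00}$, the law of $\big((\rho_{g(v)},\rho_v)((\xi'\xi)\odot\bU)\big)_{\xi'\in\mathfrak S}$ is the same for all $\xi$.
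\item[I2.] For $v\in V_0$, the same holds for $\rho_v$ alone.
\end{itemize}
Let $T_g(\bu)$ be the proportion of $\xi\in\mathfrak S$ with $\rho_g(\xi\odot\bu)\ge\rho_g(\bu)$, and define $T_v(\bu)$ likewise. Let $T_v^{\tg}(\bu)$ be the proportion with $\rho_v(\xi\odot\bu)\ge\rho_v(\bu)$ among those $\xi$ for which $T_{g(v)}(\xi\odot\bu)\le\tg$. Theorem 4.1 and Corollary 4.1 of \cite{LGY} show that the ideal set
\[
A^{\rm id}=\{v:T_{g(v)}\le\tg,\ T_v^{\tg}\le\tv,\ T_v\le\tv'\}
\]
has FWER at most $|V|\tg\tv+\nu J\tv'$.

\subsection{Asymptotic resampling scores}

Put $W_v=T_v$ if $T_{g(v)}\le\tg$ and $T_v^{\tg}\le\tv$, and $W_v=\infty$ otherwise. These scores involve neither $J$ nor $\tv'$.

\begin{corollary}
Consider example (a), with $\mathfrak S$ permuting $\bY$. Suppose that $\rho_v$ and $\rho_g$ are symmetric functions of the $n$ observations of $(Y,X_v)$ and $(Y,X_g)$, respectively. Then the set \eqref{eq:Ahat} has FWER at most $\alpha$. For every upper bound $J$ and every $\tv'>0$ such that $|V|\tg\tv+\nu J\tv'\le(1-2\delta)\alpha$, with $0<\delta<1/2$,
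\[
\mP(A^{\rm id}\cap A\subset\hat A)\ge1-e^{-\delta^2J/2}-|A|\,e^{-\delta^2\alpha K/2}.
\]
\end{corollary}
\begin{proof}
We have $A^{\rm id}=A_t$ for $t=\tv'$, and R, B1 and B3 hold. It remains to check B2. By symmetry of the scores, permuting $\bY$ has the same effect as applying the inverse permutation to the covariates. Lemma \ref{lem:rank} then shows that at most a proportion $\tv'$ of the permutations of $\bX_v$ give $T_v\le\tv'$. So $c_v\le\tv'$.

By the same lemma, at most a proportion $\tg$ of the permutations of the rows of $\bX_{g(v)}$ give $T_{g(v)}\le\tg$, and at most a proportion $\tv$ of those give $T_v^{\tg}\le\tv$. For $v\in V_{00}$ these rows are exchangeable given $\bY$, so we may take $p_{00}=\tg\tv$. Theorems \ref{th:valid} and \ref{th:power} now apply.
\end{proof}

The ideal scores serve here only as a benchmark. In practice one would put $-\rho_g$ and $-\rho_v$ directly in \eqref{eq:W}, since Theorem \ref{th:valid} does not require p-values.

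\subsection{Finite resampling scores}

Without R, one can still remove the continuous approximation and all the error terms from \cite[Theorem 4.2]{LGY}. It suffices to treat the identity as one of the sampled group elements, a standard device \cite{HG}. Let $\xi_0$ be the identity, and let $\xi_1,\dots,\xi_K$ be i.i.d.\ uniform and independent of $\bU$. For $0\le j\le K$, write $\rho_g^j=\rho_g(\xi_j\odot\bU)$ and $\rho_v^j=\rho_v(\xi_j\odot\bU)$. Put
\[
I_g=\big\{j:\ |\{l:\rho_g^l\ge\rho_g^j\}|\le(K+1)\tg\big\}.
\]
Let $\tilde A$ be the set of $v$ such that $0\in I_{g(v)}$ and
\[
|\{l\in I_{g(v)}:\rho_v^l\ge\rho_v^0\}|\le(K+1)\tg\tv,\qquad|\{l:\rho_v^l\ge\rho_v^0\}|\le(K+1)\tv'.
\]

\begin{proposition}\label{prop:exact}
Under I1 and I2, for every $K$, $\FWER(\tilde A)\le|V|\tg\tv+\nu J\tv'$.
\end{proposition}
\begin{proof}
Let $v\in V_{00}$ and $g=g(v)$. By I1, the law of $(\rho_g^j,\rho_v^j)_{0\le j\le K}$ is unchanged if every $\xi_j$ is replaced by $\xi_j\xi$, with $\xi$ uniform and independent of everything else. The elements $\xi_j\xi$ are i.i.d., so the $K+1$ pairs are exchangeable. By Lemma \ref{lem:rank}, at most $(K+1)\tg\tv$ indices $j\in I_g$ satisfy
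\[
|\{l\in I_g:\rho_v^l\ge\rho_v^j\}|\le(K+1)\tg\tv.
\]
Hence $j=0$ is one of them with probability at most $\tg\tv$. In the same way, I2 and the last condition defining $\tilde A$ give $\mP(v\in\tilde A)\le\tv'$ for $v\in V_0$. Sum these bounds over $V_{00}$ and $V_0\setminus V_{00}$.
\end{proof}

This test still needs $J$. It also needs $K+1\ge|V|/\alpha$ to discover anything at level $\alpha$. If each inactive block $\bX_g$ has exchangeable rows and is independent of the rest of the data, the factor $|V|$ can be removed, whatever the dependence within cells. Let $Q_v$ permute the rows of the whole block $\bX_{g(v)}$. The indices of $V_{00}$ are then reversible, so Theorem \ref{th:valid} and I2 give
\[
\FWER\big(\hat A\cap\{v:T_v\le\tv'\}\big)\le r/K+\nu J\tv'.
\]

\section{The cost of not knowing the number of active cells}\label{sec:J}

In this section there are $m$ disjoint cells of size $\nu\ge2$, and the data are p-values. Each cell $g$ has one {\em marked} index $w_g$.

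\subsection{Under reversible resampling}

Let the data be independent variables $T_v\in[0,1]$, uniform for $v\in V_0$, and let $Q_v$ redraw $T_v$ uniformly. Put
\[
\theta=J/m,\qquad t=\frac{(1-2\delta)\alpha}{2\nu J}.
\]
Let $W_v=T_v$ if $v$ is unmarked and $T_{w_{g(v)}}\le\theta$, and $W_v=\infty$ otherwise. Then R and B1--B3 hold, with $\bY$ constant, $p_0=t$ and $p_{00}=\theta t$. Thus $\Phi=(1-2\delta)\alpha$.

\begin{proposition}\label{prop:price}
Let $0<\delta\le1/12$, $\nu\ge1/\delta$ and $m\ge J/\delta$. Suppose that a procedure satisfies $\mE|\hat A\cap V_0|\le\alpha$ for all laws of this kind. Then for one of them, with $J$ active cells, and for some $v\in A$,
\[
\mP(v\in A_t\setminus\hat A)\ge\frac{\delta^4}{100}\,e^{-120\delta^2J}.
\]
\end{proposition}

The exponent $\delta^2J$ in Theorem \ref{th:power} therefore has the right order.

\begin{proof}
We compare two mixtures of such laws. In both, $J$ cells are chosen at random, and their marked indices are active with p-values uniform on $[0,\theta]$. Let $\mathcal S=\{g:T_{w_g}\le\theta\}$ and $N=|\mathcal S|$.

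Under $\mP^+$, one random unmarked index $v^*$ of the chosen cells is also active, with $T_{v^*}$ uniform on $[0,t]$. Then $v^*\in A_t$ and $N-J\sim\mathrm{Bin}(m-J,\theta)$.

Under $\mP'$, no unmarked index is active. The marked index of each other cell is independently made active, again uniform on $[0,\theta]$, with a probability chosen so that
\[
N-J\sim\mathrm{Bin}(m-J,\theta'),\qquad\theta'=\frac{(1+9\delta)J}{m-J}\in(\theta,1).
\]

Given $N$, the marked p-values have the same law under both mixtures. Under $\mP^+$, given these p-values, $v^*$ is uniform among the $N(\nu-1)$ unmarked indices of the cells in $\mathcal S$. Put $f(N)=\mP^+(v^*\notin\hat A\mid N)$. Under $\mP'$, count only the false discoveries $v$ among those indices that have $T_v\le t$. Conditioning on $T_v\le t$ reproduces the law under $\mP^+$ with $v^*=v$, so
\[
\alpha\ge(\nu-1)\,t\,\mE'\big(N(1-f(N))\big).
\]
Now $\alpha/((\nu-1)t)\le2J/(1-3\delta)\le(2+8\delta)J$, while $\mE'N=(2+9\delta)J$. Thus $\mE'(Nf(N))\ge\delta J$. Since $\mE'N^2\le10J^2$ and $0\le f\le1$, the Cauchy--Schwarz inequality gives $\mE'f(N)\ge\delta^2/10$.

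The likelihood ratio between the two laws of $N$ has second moment, under $\mP^+$, equal to
\[
\Big(1+\frac{(\theta'-\theta)^2}{\theta(1-\theta)}\Big)^{m-J}\le\exp\Big(\frac{(9\delta+\theta)^2J}{(1-\theta)^2}\Big)\le e^{120\delta^2J},
\]
because $\theta\le\delta\le1/12$. A second use of Cauchy--Schwarz yields
\[
\mP^+(v^*\notin\hat A)=\mE^+f(N)\ge(\mE'f(N))^2e^{-120\delta^2J}\ge\frac{\delta^4}{100}\,e^{-120\delta^2J}.
\]
Some component of the mixture $\mP^+$ satisfies the same bound.
\end{proof}

\subsection{Under the original assumptions}

Let the data now be $(T_g)_{g\in G}$ and $(T_v)_{v\in V}$, with values in $[0,1]$. For fixed $t_0\in(0,1]$, let $\mathcal M(t_0)$ be the class of laws and active sets such that:
\begin{itemize}
\item the statistics of different cells are independent;
\item the $T_v$, $v\in V_0$, are i.i.d.\ uniform;
\item in an inactive cell, $T_g$ is uniform and independent of the $T_v$;
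\item in an active cell, $T_g\le t_0$ almost surely.
\end{itemize}
Assumptions I1 and I2 hold for the compact group of coordinatewise translations modulo one, with $\rho=-T$. For $t_0<1$, the assumptions used in \cite[Section 5]{LGY} to estimate $J$ hold as well. Taking $t_0=1$ drops the assumption on active cells.

For unmarked $v$ and $s\in(0,1]$, let $\mP_v\in\mathcal M(t_0)$ be the following law, with active set $\{w_{g(v)},v\}$. We set $T_{g(v)}=T_{w_{g(v)}}=0$ and take $T_v$ uniform on $[0,s]$. All other statistics are uniform, and all are independent. Knowing that $J=1$, the test of \cite{LGY} discovers $v$ with probability one whenever $s\le\alpha/(2\nu)$: take $\tg=\alpha/(2|V|)$, $\tv=1$ and $\tv'=\alpha/(2\nu)$.

\begin{theorem}\label{th:impossible}
Let $M=\sqrt m$ if $t_0<1$, and $M=m$ if $t_0=1$. Let $m\to\infty$, with $s$ and $\nu$ possibly depending on $m$, and suppose that $s\nu M\to\infty$. Every sequence of procedures with FWER at most $\alpha$ on $\mathcal M(t_0)$ satisfies
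\[
\limsup\frac1{m(\nu-1)}\sum_{v\text{ unmarked}}\mP_v(v\in\hat A)\le e\alpha.
\]
\end{theorem}

For $\alpha<1/e$, reliable detection in this class thus requires a p-value of order at most $1/(\nu\sqrt m)$, even when only one cell is active. Without the assumption on active cells, it requires the Bonferroni order $1/|V|$.

\begin{proof}
If $t_0=1$, take $\varepsilon=1$. Otherwise choose $\varepsilon=\varepsilon_m$ with $\varepsilon\sqrt m\to0$ so slowly that $\varepsilon m\to\infty$ and $\varepsilon m\nu s\to\infty$. In both cases
\[
q=\frac1{\varepsilon m(\nu-1)s}\to0.
\]
Declare each cell {\em hidden} independently with probability $\varepsilon$, and let $A$ consist of the marked indices of hidden cells. Draw all statistics independently and uniformly, except that $T_g$ is uniform on $[0,t_0]$ in hidden cells. Next, each unmarked index $v$ of a hidden cell with $T_v\le s$ {\em fires} independently with probability $q$. In every cell where an index fires, reset $T_g$ and $T_{w_g}$ to zero.

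Given the hidden cells, this law belongs to $\mathcal M(t_0)$, because the unmarked p-values are never modified. So $\hat A$ contains an unmarked index with probability at most $\alpha$.

Let $E_v$ be the event that $v$ is the only index that fires. These events are disjoint, and $v$ fires with probability $\varepsilon sq=1/(m(\nu-1))$. Hence
\begin{equation}\label{eq:fire}
\alpha\ge\sum_{v\text{ unmarked}}\mP(E_v,\ v\in\hat A)=\frac1{m(\nu-1)}\sum_{v\text{ unmarked}}\tilde\mE_v\big(\mathbf 1_{v\in\hat A}\,(1-q)^N\big).
\end{equation}
Here, under $\tilde\mP_v$, the cell $g(v)$ is hidden and distributed as under $\mP_v$, and the other cells are generated as above but without resetting. The variable $N$ counts the unmarked indices $w\ne v$ of hidden cells with $T_w\le s$.

The law of $N$ does not depend on $v$, and
\[
\tilde\mE_v(qN)=\frac{m-1}m+\frac{\nu-2}{\varepsilon m(\nu-1)}\to1,\qquad\mathrm{Var}(qN)\le q+\frac{1+q}{\varepsilon m}\to0.
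\]
So $(1-q)^N\to1/e$ in probability.

The laws of the data under $\tilde\mP_v$ and $\mP_v$ differ only in the $T_g$ with $g\ne g(v)$. Under $\tilde\mP_v$ these are i.i.d.\ with density $1-\varepsilon+\varepsilon\mathbf 1_{[0,t_0]}/t_0$, and independent of the other statistics. The chi-square divergence from $\mP_v$ is
\[
\big(1+\varepsilon^2(1-t_0)/t_0\big)^{m-1}-1\to0.
\]
Each expectation in \eqref{eq:fire} is therefore $e^{-1}\mP_v(v\in\hat A)+o(1)$, uniformly in $v$, which proves the theorem.
\end{proof}

\section{Discussion}

The term $\nu Jp_0$ in \eqref{eq:Phi} guards against inactive indices that pass the coarse test because of their active neighbors. If the dependence between an inactive index and those neighbors is unrestricted, Theorem \ref{th:impossible} shows that the p-values cannot reveal how large this risk is. If inactive indices can be resampled one at a time, the risk can be measured directly, and exchange resampling does so with exact error control. Theorem \ref{th:impossible} concerns the stated class only. It does not exclude other uses of additional structure, such as splitting an i.i.d.\ sample between the two stages \cite{WR}.

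Some questions remain. Our procedure is randomized. Like \eqref{eq:Phi}, it controls the expected number of false discoveries, so it can be conservative when false discoveries occur in clumps. Its validity allows any dependence compatible with R, but the exponential power bound uses conditional independence. Extending that bound to Markov dependence along the genome would be useful in association studies.

\end{document}
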